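# Limits of Acceleration for the Input-Weighting Iteration of the Multi-Input MARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified algebraic Riccati equation (MARE) can be solved without a model by solving a sequence of standard Riccati equations and updating only the input weighting. This paper determines how far that iteration can be accelerated within two classes of methods. Let $\gamma$ be the characteristic parameter and $\theta<1$ the guaranteed contraction factor of the iteration. We confine the spectrum of its derivative at the solution to an explicit disc, and deduce that over-relaxation attains an explicit factor $\varrho\in(\theta^2,\theta)$. Two families of plants show that $\varrho$ is optimal in the worst case. Near the solution, affine extrapolation with bounded coefficients cannot improve on $\varrho^N$ in $N$ solves, already with $O(\sqrt N)$ inputs. Methods that also use unbounded coefficients, symmetrized products and matrix functions leave an error of order at least $\varrho^N/N$ on a plant with $2^{O(N)}$ inputs. In these classes the asymptotic worst-case speed-up is less than two, and it tends to $2-\gamma$ as $\theta\to1$.

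## 1 Introduction

The MARE replaces the standard discrete-time algebraic Riccati equation (DARE) when packets are lost at random. It bounds the error covariance of the Kalman filter with intermittent observations [2] and gives the optimal controller over a lossy channel with acknowledgments [3]. The existence of its stabilizing solution is characterized in [4].

Vargas and González [5] wrote the MARE as a DARE whose input weighting depends on the solution, and iterated on that weighting. Yan, Gao, Feng and Liu [1] simplified the initialization and solved each DARE by Q-learning. Every step then costs a complete learning run, so the number of solves is the natural measure of cost. For one input, [1] observes that bisection is available. For several inputs, it proves convergence from a large multiple of the identity when $\gamma$ exceeds an estimate of the critical value, and gives no rate.

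Acceleration is better understood for other iterations. For linear problems with spectrum in a disc, the optimality of relaxation follows from Zarantonello's lemma [6]. Spectral conditions for acceleration by momentum are given in [7], and over-relaxation of operator scaling is studied in [8]. Lower bounds are known for general contractions [9] and for value iteration [10]. Their hard instances do not come from Riccati equations, so they give no lower bound here. To our knowledge, neither the optimal rate nor a lower bound was known for the input-weighting iteration.

In this paper, we prove matching upper and lower bounds for the affine and algebraic methods defined in Section 2. The upper bound comes from a sharp inequality for contractive analytic matrix functions, applied to the sensitivity function of the optimal loop. The lower bounds come from plants on which each solve adds just one pole to a rational approximation of the solution. They are worst-case bounds, in which the number of inputs grows with the number of solves. They do not cover methods that probe with unrelated weighting matrices or build weightings from the other blocks of the Q-function.

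Section 2 defines the plants and the methods. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 gives a numerical example, and Section 6 concludes.

*Notations:* $|v|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\preceq$ the semidefinite order. For an $m\times m$ matrix $P\succ0$, let
$$\|E\|_P=m^{-1/2}\|P^{-1/2}EP^{-1/2}\|_F .$$
This norm is non-increasing in $P$. The symbol $\int$ denotes the mean over the circle $|z|=1$.

## 2 Problem formulation

Consider the MARE
$$X=A^TXA-\gamma A^TXB(B^TXB+R)^{-1}B^TXA+Q, \tag{1}$$
where $B\in\mathbb R^{n\times m}$, $\gamma\in(0,1)$, $R\succ0$ and $Q\succeq0$. As in [1], $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable. For $\Omega\succ0$, the DARE
$$X=A^TXA-A^TXB(B^TXB+\Omega)^{-1}B^TXA+Q \tag{2}$$
has a unique positive semidefinite solution $X(\Omega)$. This solution is stabilizing, is the optimal LQ cost matrix, and is the limit of the Riccati recursion started at $Q$ [11]. It is smooth in $\Omega$ by the implicit function theorem. The cost interpretation gives
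$$\Omega\preceq t\Omega',\quad t\ge1\quad\Longrightarrow\quad X(\Omega)\preceq tX(\Omega'). \tag{3}$$

Put $c=(1-\gamma)/\gamma$, $R_0=R/\gamma$ and
$$Y(\Omega)=B^TX(\Omega)B,\qquad \Phi(\Omega)=R_0+cY(\Omega).$$
A matrix $X\succeq0$ solves (1) exactly when it solves (2) with $\Omega=R_0+cB^TXB$. Solving (1) therefore amounts to finding a fixed point $\Omega_\gamma$ of $\Phi$, and the *plain iteration* of [1,5] is $\Omega_{k+1}=\Phi(\Omega_k)$. One evaluation of $Y$ is called a *solve*. Q-learning supplies it through the input block $\mathbb H_{uu}=\Omega+Y(\Omega)$ of the Q-function.

For $\theta\in(0,1)$, let $\mathcal P(\gamma,\theta)$ be the set of plants $(A,B,Q,R)$, of any dimensions, that have a fixed point with
$$cY(\Omega_\gamma)\preceq\theta\,\Omega_\gamma,\qquad\text{equivalently}\qquad(1-\theta)\Omega_\gamma\preceq R_0. \tag{4}$$
Every MARE with a positive semidefinite solution belongs to such a set. The fixed point is unique by Lemma 1 below, and we measure the error by $e(\Omega)=\|\Omega-\Omega_\gamma\|_{\Omega_\gamma}$.

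The following constants are used throughout:
$$\beta=\frac\theta c,\qquad s=\frac1{1+\beta},\qquad \mu=\frac{\theta}{2+\beta},\qquad \varrho=\frac{\theta-\mu}{1-\mu}=\frac{\theta}{1+s(1-\theta)}. \tag{5}$$
We have $\theta^{-s}\ge1+s(1-\theta)$, and $s\to1-\gamma$ as $\theta\to1$. Hence
$$\theta^2<\theta^{1+s}\le\varrho<\theta,\qquad\lim_{\theta\to1}\frac{\ln\varrho}{\ln\theta}=2-\gamma. \tag{6}$$

A method performs solves at $\Omega_0,\dots,\Omega_{N-1}\succ0$ and returns $\Omega_N$. We consider two classes.

**Affine methods.** Starting from a given $\Omega_0$, these take
$$\Omega_{k+1}=\sum_{j\le k}\big(a_{kj}\Omega_j+b_{kj}\Phi(\Omega_j)\big),\qquad\sum_{j\le k}(a_{kj}+b_{kj})=1,$$
with real coefficients bounded in absolute value by some $M$. This includes relaxation, momentum, and Anderson acceleration under the usual assumption of bounded coefficients [12].

**Algebraic methods.** These take $\Omega_k\in\mathcal J_k$ for $0\le k\le N$. Here $\mathcal J_k$ is the smallest real linear space that contains $I,R,Y(\Omega_0),\dots,Y(\Omega_{k-1})$ and is closed under $E\circ F=EF+FE$. Along with $E$ and $F$, it contains
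$$EFE=\tfrac12\big(E\circ(E\circ F)-E^2\circ F\big)$$
and every real matrix function $f(E)$. So inverses, geometric means, eigenvalue clipping and extrapolation in logarithmic coordinates are allowed. The start $\omega I$ and the bisection of [1] are allowed too.

In both classes the choices may be adaptive or random. The lower bounds hold even if they are made with knowledge of the plant.

## 3 Solving MARE by over-relaxation

### 3.1 The derivative of the iteration

We first record the rate of the plain iteration, by the standard argument for monotone concave maps [13].

**Lemma 1.** *Suppose (4) holds, $\Omega\succ0$, $t\ge0$ and $\pm(\Omega-\Omega_\gamma)\preceq t\Omega_\gamma$. Then $\pm(\Phi(\Omega)-\Omega_\gamma)\preceq\theta t\,\Omega_\gamma$.*

**Proof.** By (3), $(1-t)Y(\Omega_\gamma)\preceq Y(\Omega)\preceq(1+t)Y(\Omega_\gamma)$, the left inequality being trivial when $t\ge1$. Multiply by $c$ and apply (4). ∎

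Thus the plain iteration converges with factor $\theta$ from every positive definite start. The improvement to $\varrho$ rests on the next inequality.

**Lemma 2.** *Let $\Theta$ be an $m\times m$ matrix function, analytic near the closed unit disc. Suppose that $\Theta^*\Theta\preceq I$ on the circle and $\Theta(0)=\sqrt\sigma I$, where $0<\sigma<1$. Then every matrix $\Delta$ satisfies*
$$\Big\|\int\Theta^*\Delta\Theta-\frac{2\sigma}{1+\sigma}\Delta\Big\|_F\le\frac{1-\sigma}{1+\sigma}\|\Delta\|_F .$$

**Proof.** Put $h=(1-\sigma)/(1+\sigma)$ and $D=\Delta-\int\Theta^*\Delta\Theta$. On the circle, consider the unitary dilation [14]
$$V=\begin{bmatrix}\Theta&(I-\Theta\Theta^*)^{1/2}\\(I-\Theta^*\Theta)^{1/2}&-\Theta^*\end{bmatrix}.$$
Regard $\Delta$ and $D$ as $2m\times2m$ matrices supported in the upper left block. Use the inner product $\langle F,G\rangle=\int\operatorname{tr}(G^*F)$, and define
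$$\varphi=\Delta-V^*\Delta V,\qquad\psi=V^*D+DV .$$
An inner product with $\Delta$ or $D$ involves only the upper left block. Therefore
$$\langle\varphi,D\rangle=\|D\|^2,\qquad\|\varphi\|^2=2\operatorname{Re}\langle D,\Delta\rangle .$$
Since $\int\Theta=\sqrt\sigma I$, we also have $\langle\psi,D\rangle=2\sqrt\sigma\|D\|^2$ and
$$\langle\varphi,\psi\rangle=\langle V\Delta-\Delta V,D\rangle+\langle\Delta V^*-V^*\Delta,D\rangle=0 .$$
Analyticity gives $\int\Theta D\Theta=\sigma D$, so
$$\|\psi\|^2=2\|D\|^2+2\operatorname{Re}\langle VDV,D\rangle=2(1+\sigma)\|D\|^2 .$$
It follows that $D'=D-\frac{\sqrt\sigma}{1+\sigma}\psi$ satisfies $\|D'\|^2=h\|D\|^2$ and $\langle\varphi,D'\rangle=\|D\|^2$. The Cauchy–Schwarz inequality now gives $\|D\|^2\le2h\operatorname{Re}\langle D,\Delta\rangle$. This is equivalent to $\|D-h\Delta\|\le h\|\Delta\|$, which is the claim. ∎

**Theorem 1.** *Let $0\prec P\preceq\Omega$ and $\Omega+Y(\Omega)\preceq(1+b)P$, where $b>0$. Then the derivative of $Y$ satisfies, for every symmetric $\Delta$,*
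$$\Big\|Y'(\Omega)\Delta-\frac b{2+b}\Delta\Big\|_P\le\frac{b(1+b)}{2+b}\|\Delta\|_P. \tag{7}$$
*In particular, for every plant in $\mathcal P(\gamma,\theta)$,*
$$\|\Phi'(\Omega_\gamma)\Delta-\mu\Delta\|_{\Omega_\gamma}\le(\theta-\mu)\|\Delta\|_{\Omega_\gamma}. \tag{8}$$
*Hence the spectrum of $\Phi'(\Omega_\gamma)$ lies in the disc with diameter $[2\mu-\theta,\theta]$.*

**Proof.** Write $X=X(\Omega)$, $H=\Omega+Y(\Omega)$, $K=H^{-1}B^TXA$ and $A_c=A-BK$. Then $X=Q+K^T\Omega K+A_c^TXA_c$, and the right side is stationary in $K$. So the derivative $\dot X$ in the direction $\Delta$ solves
$$\dot X=K^T\Delta K+A_c^T\dot XA_c. \tag{9}$$
Let $\Sigma(z)=I-zK(I-zA_c)^{-1}B$ be the sensitivity function. Summing the series for (9) and using Parseval's identity, we obtain
$$\Delta+Y'(\Omega)\Delta=\int\Sigma^*\Delta\Sigma. \tag{10}$$

Next we recall the classical return difference inequality. Completing the square in (2) gives
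$$x^*Qx+u^*\Omega u+(Ax+Bu)^*X(Ax+Bu)-x^*Xx=(u+Kx)^*H(u+Kx).$$
For $|z|=1$ and $v\in\mathbb C^m$, take $x=z(I-zA_c)^{-1}Bv$ and $u=v-Kx=\Sigma(z)v$. Then $Ax+Bu=x/z$, so the two terms with $X$ on the left cancel. Thus $\Sigma^*\Omega\Sigma\preceq H$, and hence $\Sigma^*P\Sigma\preceq(1+b)P$.

Lemma 2 therefore applies to $\Theta=(1+b)^{-1/2}P^{1/2}\Sigma P^{-1/2}$ with $\sigma=1/(1+b)$. Applied to the matrix $P^{-1/2}\Delta P^{-1/2}$, it gives
$$\Big\|\int\Sigma^*\Delta\Sigma-\frac{2(1+b)}{2+b}\Delta\Big\|_P\le\frac{b(1+b)}{2+b}\|\Delta\|_P .$$
With (10), this is (7). Taking $P=\Omega=\Omega_\gamma$ and $b=\beta$ gives (8). ∎

### 3.2 The relaxed algorithm

By (8), the over-relaxed map
$$\Psi(\Omega)=\frac{\Phi(\Omega)-\mu\Omega}{1-\mu}$$
satisfies
$$e(\Psi(\Omega))\le\varrho\,e(\Omega)+O(e(\Omega)^2) \tag{11}$$
near $\Omega_\gamma$. A warm-up phase and a projection make this rate global and independent of the dimensions.

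**Algorithm 1**

**Input:** $\gamma$, $R$, a number $\theta$ satisfying (4), and a budget of $N\ge1$ solves.

**Step 1:** Set $k=\min\{N,\lceil\ln N/\ln(1/\theta)\rceil\}$ and $\delta=\theta^{k+1}$.

**Step 2:** Perform $k$ plain steps from $\Omega_0=R_0$, and set $P=\Omega_k$.

**Step 3:** For $k\le j<N$, set
$$\Omega_{j+1}=P^{1/2}\chi\big(P^{-1/2}\Psi(\Omega_j)P^{-1/2}\big)P^{1/2},$$
where $\chi$ clips the eigenvalues to the interval $[1,(1-\delta)^{-1}]$.

**End.**

**Theorem 2.** *Algorithm 1 is an algebraic method that accesses $A$ and $B$ only through solves. There is $C=C(\gamma,\theta)$ such that $e(\Omega_N)\le CN\varrho^N$ for every $N\ge1$ and every plant in $\mathcal P(\gamma,\theta)$.*

**Proof.** The first statement follows from the closure properties of $\mathcal J_k$. By (4), Lemma 1 and monotonicity, $(1-\delta)\Omega_\gamma\preceq P\preceq\Omega_\gamma$. So $\Omega_\gamma$ belongs to the convex set
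$$\mathcal I=\{\Omega:\ P\preceq\Omega\preceq P/(1-\delta)\}.$$
Step 3 applies $\Psi$ and then the nearest-point projection onto $\mathcal I$ in $\|\cdot\|_P$. This projection is nonexpansive.

For $\Omega\in\mathcal I$, (3) and (4) give $\Omega+Y(\Omega)\preceq(1+b)P$ with $1+b=(1+\beta)/(1-\delta)^2$. Since $cb/(2+b)\ge\mu$, inequality (7) bounds the derivative of $\Psi$ on $\mathcal I$ by
$$\varrho_\delta=\frac{cb-\mu}{1-\mu}=\varrho+O(\delta).$$
The implied constant depends only on $\gamma$ and $\theta$. Consequently,
$$e(\Omega_N)\le\|\Omega_N-\Omega_\gamma\|_P\le\frac{\delta}{1-\delta}\,\varrho_\delta^{\,N-k}.$$

If $k<N$, then $\theta/N<\theta^k\le1/N$. Hence $(\varrho_\delta/\varrho)^N$ is bounded, and (6) gives $\delta\varrho^{-k}\le\theta^{1-k}\le N$. This proves the bound in that case. The case $k=N$ occurs for finitely many $N$, and there $e(\Omega_N)\le1$, so it is absorbed into $C$. ∎

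## 4 Lower bounds on the number of solves

Both lower bounds reduce to rational approximation with prescribed poles. Let $Z$ be the cyclic shift on $\mathbb R^L$ and $e_1$ the first unit vector. Define
$$r(\lambda,\xi)=\frac{\lambda-\xi}{1-\lambda\xi},\qquad\lambda_0=s+\theta(1-s).$$
Direct substitution gives
$$s<\lambda_0<1,\qquad r(\lambda_0,s)=\varrho. \tag{12}$$
The next lemma is a discrete version of a classical least-squares result of Walsh [15].

**Lemma 3.** *For $\bar\lambda,\eta\in(0,1)$ there is $\kappa\ge2$ with the following property. Let $N\ge1$, $L\ge\kappa N$ and $0\le\xi_1,\dots,\xi_N\le\xi<\lambda\le\bar\lambda$. Put*
$$\pi(z)=\prod_{i=1}^N(1-\xi_iz),\qquad w=(I-\lambda Z)^{-1}e_1 .$$
*Then every real polynomial $p$ of degree less than $N$ satisfies*
$$|w-p(Z)\pi(Z)^{-1}e_1|\ge(1-\eta)\,r(\lambda,\xi)^N|w| .$$

**Proof.** Put $\hat\pi=(1-\lambda z)\pi$, $g=\pi-(1-\lambda z)p$ and $h=g/\hat\pi$. The left side is $|h(Z)e_1|$. The polynomial $\tilde g(z)=z^Ng(1/z)$ has the same modulus as $g$ on the circle. Since $r$ decreases in its second argument,
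$$\frac{\tilde g(\lambda)}{\hat\pi(\lambda)}=\frac{\prod_ir(\lambda,\xi_i)}{1-\lambda^2}\ge\frac{r(\lambda,\xi)^N}{1-\lambda^2}. \tag{13}$$

Let $u$ be the Taylor polynomial of $1/\hat\pi$ of degree $L-N-1$. The Taylor coefficients are nonnegative, so the omitted ones sum to at most $\bar\lambda^{(L-N)/2}/\hat\pi(\bar\lambda^{-1/2})$. Also $|\hat\pi|\le2^{N+1}$ on the closed unit disc. On that disc, therefore,
$$|u\hat\pi-1|\le\tau:=\bar\lambda^{(L-N)/2}\Big(\frac{2}{1-\sqrt{\bar\lambda}}\Big)^{N+1}.$$
As $\kappa\to\infty$, $\tau$ tends to zero uniformly in $N\ge1$. We may assume $\tau<1$.

The polynomial $G=\tilde gu$ has degree less than $L$, so $|G(Z)e_1|$ is the Euclidean norm of its coefficient vector. By the Cauchy–Schwarz inequality and (13),
$$|G(Z)e_1|\ge\sqrt{1-\lambda^2}\,|G(\lambda)|\ge\frac{(1-\tau)\,r(\lambda,\xi)^N}{\sqrt{1-\lambda^2}} .$$
Since $Z$ is orthogonal and $|G|\le(1+\tau)|h|$ on the circle, we have $|G(Z)e_1|\le(1+\tau)|h(Z)e_1|$. Finally,
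$$|w|^2=\frac{1+\lambda^L}{(1-\lambda^L)(1-\lambda^2)},\qquad\lambda^L\le\tau .$$
So the inequality holds with the factor $\big(\frac{1-\tau}{1+\tau}\big)^{3/2}$, which exceeds $1-\eta$ for large $\kappa$. ∎

The hard plants have $B=I$, $Q\succ0$ and $A=aU$ with $U$ orthogonal. They satisfy the standing assumptions, and (2) becomes
$$X=Q+a^2U^T(X^{-1}+\Omega^{-1})^{-1}U. \tag{14}$$

### 4.1 Affine methods

For $0<\varepsilon<1$, take
$$a^2=(1-\varepsilon)(1+\beta),\qquad Q=\varepsilon\beta I,\qquad R_0=(1-\theta)I. \tag{15}$$
Then $X(I)=\beta I$ and $\Omega_\gamma=I$, so the plant belongs to $\mathcal P(\gamma,\theta)$. At the fixed point, $K=\beta saU$ and $A_c=saU$. Write $\mathcal U\Delta=U^T\Delta U$, $\xi=(1-\varepsilon)s$ and $\lambda=(1-\varepsilon)\lambda_0$. Equation (9) gives
$$\Phi'(I)=J(\mathcal U),\qquad J(z)=\frac{(\lambda-\xi)z}{1-\xi z}. \tag{16}$$

**Theorem 3.** *Let $\eta\in(0,1)$. There is $C=C(\gamma,\theta,\eta)$ such that for every $N\ge1$ there exist a plant in $\mathcal P(\gamma,\theta)$ with $n=m\le C\sqrt N$ and a symmetric $E\neq0$ with the following property. For every coefficient bound $M$ and all sufficiently small $t>0$, every affine method started at $\Omega_0=\Omega_\gamma+tE$ satisfies*
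$$e(\Omega_N)\ge(1-\eta)\varrho^Ne(\Omega_0).$$

**Proof.** Take $\kappa$ from Lemma 3 for $\bar\lambda=\lambda_0$ and $\eta/3$. Put $\ell=\lceil\sqrt{\kappa N}\rceil$, $m=2\ell+1$ and $L=\ell(\ell+1)$. Let $U$ be the direct sum of the cyclic shifts of sizes $\ell$ and $\ell+1$. By (12), we can choose $\varepsilon$ in (15) so small that $r(\lambda,\xi)^N\ge(1-\eta/3)\varrho^N$.

Let $E_1$ have ones in positions $(1,\ell+1)$ and $(\ell+1,1)$ and zeros elsewhere, and let $E_{i+1}=\mathcal UE_i$. Since $\ell$ and $\ell+1$ are coprime, $E_1,\dots,E_L$ have disjoint supports and $E_{L+1}=E_1$. Thus $E(v)=\sum_iv_iE_i$ satisfies $\mathcal UE(v)=E(Zv)$, and $\|E(v)\|_I$ is a fixed multiple of $|v|$. Choose $E=E(w)$ with $w=(I-\lambda Z)^{-1}e_1$.

Since $\Phi$ is smooth, induction on the steps gives
$$\Omega_N-I=t\,q(\Phi'(I))E+O(t^2),$$
uniformly over all coefficients bounded by $M$. Here $q$ is a real polynomial of degree at most $N$ with $q(1)=1$. Write $q(x)=1-(1-x)q_1(x)$. Because $1-J(z)=(1-\lambda z)/(1-\xi z)$,
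$$q(J(Z))w=w-q_1(J(Z))(I-\xi Z)^{-1}e_1=w-p(Z)(I-\xi Z)^{-N}e_1$$
with $\deg p<N$. By Lemma 3, this vector has norm at least $(1-\eta/3)^2\varrho^N|w|$. Since $(1-\eta/3)^2>1-\eta$, the remainder is absorbed for small $t$. ∎

**Remark 1.** By (11), over-relaxation attains the bound of Theorem 3. The order of $m$ is also optimal. If $N\ge m(m+1)/2$, one may take $q$ to be the characteristic polynomial of $\Phi'(\Omega_\gamma)$, normalized at $1$. This affine method leaves an error $O(t^2)$. With $m$ inputs, the obstruction therefore lasts for a number of solves of exact order $m^2$.

The same plants determine the largest step size that is safe for all plants.

**Corollary 1.** *Fix $\gamma$ and $\alpha>0$, and consider the map $\Omega\mapsto\Omega+\alpha(\Phi(\Omega)-\Omega)$. If $\alpha\le2-\gamma$, its fixed point is locally exponentially stable whenever (1) has a positive semidefinite solution. If $\alpha>2-\gamma$, the fixed point is unstable for some plant with $n=m=2$.*

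**Proof.** The quantity $1+\theta-2\mu=1+\theta^2/(2c+\theta)$ increases strictly to $2/(2-\gamma)$ as $\theta\to1$. For $\alpha\le2-\gamma$, the map $z\mapsto1+\alpha(z-1)$ therefore sends the disc of Theorem 1 into the open unit disc.

For the converse, take $U=\operatorname{diag}(1,-1)$ in (15). Then $\Phi'(I)$ has the eigenvalue $J(-1)$, which tends to $2\mu-\theta$ as $\varepsilon\to0$. If $\alpha>2-\gamma$, then $1+\alpha(J(-1)-1)<-1$ for $\theta$ near $1$ and $\varepsilon$ small. ∎

### 4.2 Algebraic methods

A method with unbounded coefficients can amplify nonlinear terms and can perform solves far from the solution, so linearization is no longer enough. We construct a plant on which the nonlinear DARE adds just one pole per solve, for every weighting that an algebraic method can form.

**Theorem 4.** *There is $C=C(\gamma,\theta)$ such that for every $N\ge1$ some plant in $\mathcal P(\gamma,\theta)$, with $n=m\le2^{CN}$, forces every algebraic method to have*
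$$e(\Omega_N)\ge\frac{\varrho^N}{CN}.$$

**Proof.**

1) *Scalar parameters.* For $x>0$, define the increasing function
$$f(x)=\Big(\frac1x+\frac1{1+cx}\Big)^{-1}.$$
At $x_+=\beta/(1-\theta)$ we have
$$1+cx_+=\frac1{1-\theta},\qquad f(x_+)=sx_+,\qquad f'(x_+)=s\lambda_0 .$$
For small $\varepsilon>0$, set
$$x_-=(1-\varepsilon)x_+,\qquad a^2=\frac{1-2\varepsilon}{s},\qquad\xi=a^{-2},\qquad\lambda=a^2\frac{f(x_+)-f(x_-)}{x_+-x_-}.$$
Then $\xi=s+O(\varepsilon)$ and $\lambda=\lambda_0+O(\varepsilon)$. By (12), there is $\varepsilon_0=\varepsilon_0(\gamma,\theta)\in(0,1/2)$ such that $\varepsilon=\varepsilon_0/N$ gives, for every $N\ge1$,
$$\xi<\lambda\le\bar\lambda:=\frac{1+\lambda_0}2,\qquad r(\lambda,\xi)^N\ge\Big(1-\frac1{2N}\Big)^N\varrho^N\ge\frac{\varrho^N}2. \tag{17}$$
Take $\kappa$ from Lemma 3 for this $\bar\lambda$ and $\eta=1/2$. Let $L$ be the least odd integer with $L\ge\kappa N$, and let $m=2^{L-1}$.

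2) *A space of matrices.* We use the standard matrix representation of the spin factor [16]. There are real symmetric traceless $m\times m$ matrices $\Gamma_1,\dots,\Gamma_L$ such that $\Gamma(v)=\sum_iv_i\Gamma_i$ satisfies
$$\Gamma(v)\circ\Gamma(v')=2\,v^Tv'\,I. \tag{18}$$
To construct them, start from the matrix $[1]$. Then, $L-1$ times, replace each $\Gamma_i$ by $\Gamma_i\otimes\operatorname{diag}(1,-1)$ and append $I\otimes\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.

Let $\mathcal S$ be the space of matrices $W=tI+\Gamma(v)$, and call $\vec W=v$ the vector part of $W$. The eigenvalues of $W$ are $t\pm|v|$, each repeated $m/2$ times, and $\|W\|_I\ge|\vec W|$. For $W\succ0$,
$$W^{-1}=\frac{tI-\Gamma(v)}{d(W)},\qquad d(W)=t^2-|v|^2=(\det W)^{2/m}. \tag{19}$$

For a unit vector $u$, the matrix $\Gamma(u)$ is orthogonal and $\Gamma(u)\Gamma(v)\Gamma(u)=-\Gamma((I-2uu^T)v)$. The shift $Z$ is a product of $L-1$ transpositions, hence of an even number of reflections. A product of the corresponding matrices $\Gamma(u)$ is therefore an orthogonal matrix $U$ with
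$$U^T\Gamma(v)U=\Gamma(Zv).$$

3) *The plant.* Let $A=aU$, $B=I$ and $R_0=I$. With $w=(I-\lambda Z)^{-1}e_1$ and $\nu=\varepsilon x_+/(2|w|)$, define
$$X_*=\frac{x_++x_-}2I+\nu\Gamma(w),\qquad Q=X_*-a^2U^Tf(X_*)U .$$
The eigenvalues of $X_*$ are $x_\pm$, so
$$Q\succeq\big(x_--a^2f(x_+)\big)I=\varepsilon x_+I\succ0 .$$
The matrix $a^2f(X_*)$ lies in $\mathcal S$ and has vector part $\lambda\nu w$. Hence $Q\in\mathcal S$ and $\vec Q=\nu(I-\lambda Z)w=\nu e_1$.

By the definition of $f$, the matrix $X_*$ solves (14) with $\Omega=I+cX_*$. Thus
$$\Omega_\gamma=I+cX_*\preceq\frac{I}{1-\theta},\qquad\vec\Omega_\gamma=c\nu w,$$
and the plant belongs to $\mathcal P(\gamma,\theta)$.

4) *The effect of one solve.* Let $\Omega\in\mathcal S$ be positive definite. The Riccati recursion for (14), started at $Q$, remains in $\mathcal S$. Hence $X=X(\Omega)=Y(\Omega)$ lies in $\mathcal S$, and so does $W=(X^{-1}+\Omega^{-1})^{-1}$. Taking vector parts in $W^{-1}=X^{-1}+\Omega^{-1}$ and using (19),
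$$\frac{\vec W}{d(W)}=\frac{\vec X}{d(X)}+\frac{\vec\Omega}{d(\Omega)} .$$
Equation (14) gives $\vec X=\nu e_1+a^2Z\vec W$. It follows that
$$(I-\xi'Z)\vec X=\nu e_1+\zeta Z\vec\Omega,\qquad\xi'=\frac{a^2d(W)}{d(X)},\quad\zeta=\frac{a^2d(W)}{d(\Omega)}. \tag{20}$$
Moreover, $X\succeq a^2U^TWU$ implies $d(X)\ge a^4d(W)$. Therefore $0<\xi'\le a^{-2}=\xi$, however $\Omega$ was chosen.

5) *The error after $N$ solves.* We show by induction that there are $\xi_1,\dots,\xi_k\in(0,\xi]$ such that $\mathcal J_k\subseteq\mathbb RI+\Gamma(\mathcal V_k)$, where
$$\mathcal V_k=\{p(Z)\pi_k(Z)^{-1}e_1:\ \deg p<k\},\qquad\pi_k(z)=\prod_{i\le k}(1-\xi_iz).$$
For $k=0$, we have $\mathcal J_0=\mathbb RI$. Suppose the claim holds for $k$, so that $\Omega_k\in\mathcal S$ and $\vec\Omega_k=p(Z)\pi_k(Z)^{-1}e_1$. Apply (20) with $\Omega=\Omega_k$ and set $\xi_{k+1}=\xi'$. The vector part of $Y(\Omega_k)$ has denominator $\pi_{k+1}$ and numerator $\nu\pi_k+\zeta zp$, so it lies in $\mathcal V_{k+1}$. Also $\mathcal V_k\subseteq\mathcal V_{k+1}$, and $\mathbb RI+\Gamma(\mathcal V_{k+1})$ is closed under $\circ$ by (18). This completes the induction.

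In particular, $\vec\Omega_N\in\mathcal V_N$. Lemma 3 and (17) now give
$$e(\Omega_N)\ge(1-\theta)\,|\vec\Omega_N-c\nu w|\ge(1-\theta)\,c\nu|w|\,\frac{\varrho^N}4=\frac{\theta\varepsilon_0}{8N}\varrho^N .$$
Since $L\le\kappa N+2$, the theorem follows. ∎

**Remark 2.** By Theorems 2 and 4, the best worst-case cost of an algebraic method on $\mathcal P(\gamma,\theta)$ is asymptotically $\ln10/\ln(1/\varrho)$ solves per correct digit. The plain iteration needs at most $\ln10/\ln(1/\theta)$. By (6), the ratio is less than two and tends to $2-\gamma$ as $\theta\to1$.

For one input, bisection needs $\log_210$ solves per digit for every $\theta$. For an unrestricted number of inputs, algebraic methods need order $(1-\theta)^{-1}$ solves per digit as $\theta\to1$.

## 5 Numerical example

The values below follow directly from the formulas above. Take $\gamma=0.2$ and
$$A=\sqrt{1.188}\,\operatorname{diag}(1,-1),\qquad B=I,\qquad Q=0.002I,\qquad R=0.04I .$$
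This is the plant (15) with $\theta=0.8$ and $\varepsilon=0.01$, so $\mu=4/11$ and $\varrho=24/35\approx0.686$. By (16), the plain iteration has eigenvalues $0.754$ and $-0.072$ at the fixed point. Over-relaxation moves them to $0.614$ and $-0.685$, so the bound $\varrho$ is nearly attained with two inputs.

The table gives the asymptotic worst-case number of solves per digit for $\theta=0.99$.

| $\gamma$ | $\varrho$ | Plain iteration (Lemma 1) | Best algebraic method | Ratio |
|---|---|---|---|---|
| 0.2 | 0.9821 | 229.1 | 127.7 | 1.79 |
| 0.5 | 0.9850 | 229.1 | 152.9 | 1.50 |
| 0.8 | 0.9880 | 229.1 | 190.9 | 1.20 |

## 6 Conclusion

The input-weighting iteration converges from every positive definite start whenever the MARE has a positive semidefinite solution, and over-relaxation improves its guaranteed factor from $\theta$ to $\varrho$. In the worst case over plants and dimensions, this factor is optimal locally among affine methods with bounded coefficients, and globally among algebraic methods. Two questions remain open: whether Theorem 4 holds with polynomially many inputs, and whether the same barrier applies to methods that may choose arbitrary weighting matrices.
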